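\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inter}{\operatorname{int}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
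\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Weak observability and continuous feedback stabilization\\ in separable Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize feedback stabilizability for linear control systems given by an arbitrary $C_0$-semigroup on a separable Banach space and a bounded control operator. For $r\in(1,\infty]$, open-loop stabilizability by $L_r$-controls and a weak observability inequality for the dual system are each equivalent to the existence of a continuous, positively homogeneous, static state feedback which stabilizes exponentially and is locally Lipschitz continuous away from the origin. No reflexivity or smoothness of the spaces and no regularity of the semigroup is assumed. Uniform exponential bounds on open-loop states and controls carry over to the closed loop with an arbitrarily small loss. Examples show that the feedback cannot always be linear, or even Lipschitz continuous near the origin, and that the equivalence fails for $r=1$. We apply the result to semilinear equations, and to fractional diffusions and neural fields in $L_p(\R^d)$ controlled from thick sets.
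\\[1ex]
\textbf{Mathematics Subject Classification (2020).} 93D15, 93C25, 47D06, 93B07, 46B20.
\\[1ex]
\textbf{Keywords.} Feedback stabilization, Banach space, $C_0$-semigroups, weak observability, control Lyapunov function, thick sets
\end{abstract}

\section{Introduction}

Suppose that $-A$ generates a $C_0$-semigroup $(S_t)_{t\ge0}$ on a Banach space $X$, and that $B$ is a bounded operator from a Banach space $U$ to $X$. The system
\begin{equation}\label{eq:sys}
\dot x(t)=-Ax(t)+Bu(t),\qquad t>0,\qquad x(0)=x_0
\end{equation}
can be stabilized in two senses. In open loop, one chooses for each $x_0$ a control function which makes the solution decay exponentially. In closed loop, one asks for a single map $K\colon X\to U$ such that the rule $u(t)=K(x(t))$ has this effect for all $x_0$. This paper is about the passage from the first property to the second.

If $X$ and $U$ are Hilbert spaces, the Riccati equation provides this passage, with a bounded linear $K$; see \cite[Theorem IV.4.4]{Zab08}. Building on this, Tr\'elat, Wang and Xu \cite{TWX20} characterized closed-loop stabilizability by a weak observability inequality; see also \cite{LWXY20,MWY22}. In Banach spaces, Egidi, Gallaun, Seifert and Tautenhahn \cite{EGST24} proved that weak observability is equivalent to cost-uniform \emph{open-loop} stabilizability, and derived it from an uncertainty principle and a dissipation estimate. Their theory does not produce a feedback. Accordingly, its recent application to neural fields in $L_p(\R^d)$ closes the loop only for $p=2$ \cite{BR26}. Feedbacks in Banach spaces are available under structural assumptions, for instance a finite-dimensional unstable part \cite{Tri75}, or an observability estimate for a prescribed feedback operator \cite{AEO20}.

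It is known that the linear Hilbert space theory does not carry over to Banach spaces; see the survey \cite{Rab21}. For example, let $A=0$ and let $B$ be surjective without a bounded linear right inverse. The system is exactly controllable, but a stabilizing $K\in\cL(X,U)$ would make $BK$ invertible. On the other hand, $B$ has a continuous homogeneous right inverse by the Bartle--Graves theorem \cite{BG52}, and its negative is a stabilizing feedback. This suggests giving up linearity while keeping continuity and homogeneity.

In Section \ref{sec:concepts} we show that this yields a complete characterization when $X$ is separable. For every $r\in(1,\infty]$, open-loop stabilizability by $L_r$-controls, the finite cost condition and weak observability are all equivalent to exponential stabilizability by a continuous homogeneous feedback that is locally Lipschitz continuous off the origin (Theorem \ref{thm:char}). The feedback uses neither time nor memory, and the closed loop has unique mild solutions. The formula of \cite{TWX20} for the best decay rate remains valid. Behind this lies a quantitative statement (Theorem \ref{thm:main}): whatever rate, overshoot and control amplitude can be achieved in open loop can be achieved by feedback, up to an arbitrarily small loss. We also show that $r=1$ must be excluded, and that Lipschitz continuity at the origin cannot be required. We do not know whether separability is needed.

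The feedback is constructed in Section \ref{sec:construction}. The outline is classical in finite dimensions \cite{Art83,Bla99}. One takes the Minkowski functional of a convex controlled invariant set, picks at each point a control value which decreases it, observes that this value also works at nearby points, and glues by a partition of unity. For unbounded $A$ the third step is not available. Arbitrarily close states may have very different velocities, and the controls they require need not lie in a compact set. Moreover, spaces such as $L_1(0,1)$ or $C[0,1]$ have no equivalent Fr\'echet differentiable norm from whose derivative a control could be read off. Our main step is to enlarge the invariant set slightly so that, near each boundary point, the required controls do lie in a compact set up to a small error. After that, G\^ateaux differentiability suffices, and this can be arranged in every separable space.

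Section \ref{sec:appl} contains a closed-loop version of the criterion in \cite{EGST24}, a principle of linearized stabilizability, and two examples with thick control sets.

\section{Feedback stabilizability and related concepts}\label{sec:concepts}

We keep the notation of the introduction and assume $X\neq\{0\}$. All spaces are real. A complex space is regarded as a real one, which does not affect the inequalities below. The closed unit balls of $X$ and $U$ are $\BB$ and $\BB_U$. Solutions are always mild solutions, so the solution of \eqref{eq:sys} is
\[
x(t)=S_tx_0+L_tu,\qquad L_tu:=\int_0^tS_{t-\tau}Bu(\tau)\dd\tau .
\]
For $r\in[1,\infty]$ let $r'$ be the conjugate exponent.

\begin{definition}
Following \cite{EGST24}, we say that \eqref{eq:sys} is \emph{open-loop stabilizable w.r.t.\ $L_r$} if, for some $M\ge1$ and $\omega<0$, every $x_0\in X$ admits a control $u\in L_r((0,\infty);U)$ with
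\begin{equation}\label{eq:decay}
\norm{x(t)}\le M\e^{\omega t}\norm{x_0}\qquad(t\ge0).
\end{equation}
We add the word \emph{cost-uniformly} if one can also achieve $\norm{u}_{L_r}\le C\norm{x_0}$ with $C$ independent of $x_0$.
\end{definition}

We will use the following duality. Here and below, results of \cite{EGST24} are numbered as in the arXiv version.

\begin{proposition}[{\cite[Theorem 2.8]{EGST24}}]\label{prop:dual}
Let $r\in[1,\infty]$, $T>0$ and $C_{\mathrm{obs}},\alpha\ge0$. The weak observability inequality
\begin{equation}\label{eq:obs}
\norm{S_T'x'}_{X'}\le C_{\mathrm{obs}}\,\bigl\lVert\,\norm{B'S_{(\cdot)}'x'}_{U'}\bigr\rVert_{L_{r'}(0,T)}+\alpha\norm{x'}_{X'}\qquad(x'\in X')
\end{equation}
holds if and only if for all $\beta>\alpha$ and $x_0\in X$ there is $u\in L_r((0,T);U)$ with $\norm{u}_{L_r}\le C_{\mathrm{obs}}\norm{x_0}$ and $\norm{x(T)}\le\beta\norm{x_0}$. For $r'=\infty$ the outer norm in \eqref{eq:obs} is the supremum over $[0,T]$.
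\end{proposition}

\subsection{Homogeneous feedbacks}

\begin{definition}
A \emph{homogeneous feedback} is a map $K\colon X\to U$ which is bounded on $\BB$, is locally Lipschitz continuous on $X\setminus\{0\}$, and satisfies $K(\lambda x)=\lambda K(x)$ for all $\lambda\ge0$ and $x\in X$. The system \eqref{eq:sys} is \emph{feedback stabilizable with rate} $\omega<0$ if there are a homogeneous feedback $K$ and $M\ge1$ such that all solutions of
\begin{equation}\label{eq:closed}
\dot x(t)=-Ax(t)+BK(x(t)),\qquad x(0)=x_0\in X
\end{equation}
satisfy \eqref{eq:decay}. It is \emph{feedback stabilizable} if this holds for some $\omega<0$.
\end{definition}

A homogeneous feedback satisfies $\norm{K(x)}\le c\norm x$ and is therefore continuous on all of $X$. For an equivalent norm $V$ on $X$ we put
\[
\dot V(x;v):=\limsup_{h\downarrow0}\frac{V(S_hx+hBv)-V(x)}{h}\qquad(x\in X,\ v\in U).
\]
Part (a) of the next lemma shows in particular that \eqref{eq:closed} is uniquely solvable.

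\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item Let $F\colon X\to X$ be locally Lipschitz continuous on $X\setminus\{0\}$ with $\norm{F(x)}\le c\norm x$. Then $\dot x=-Ax+F(x)$ has a unique solution on $[0,\infty)$ for each initial value.
\item Let $K$ be a homogeneous feedback, $\omega\in\R$, and $V\le\norm{\cdot}$ an equivalent norm with $\dot V(x;K(x))\le\omega V(x)$ for all $x$. If $d\colon[0,\infty)\to X$ is continuous, every solution of $\dot x=-Ax+BK(x)+d$ satisfies
\[
V(x(t))\le\e^{\omega t}V(x(0))+\int_0^t\e^{\omega(t-\tau)}\norm{d(\tau)}\dd\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Gronwall's lemma, solutions are bounded on bounded intervals, and a solution which reaches $0$ stays there. For $x_0\ne0$ the contraction principle gives a unique maximal solution with values in $X\setminus\{0\}$, defined on some $[0,t^*)$. If $t^*<\infty$, then $F(x(\cdot))$ is bounded, so $x(t)$ converges as $t\uparrow t^*$ by Duhamel's formula. By maximality the limit is $0$, and we continue the solution by $0$.

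(b) Since $BK(x(\cdot))+d$ is continuous, we have $x(t+h)=S_hx(t)+hBK(x(t))+hd(t)+o(h)$ as $h\downarrow0$. Hence the upper right Dini derivative of the continuous function $V(x(\cdot))$ is at most $\omega V(x(t))+\norm{d(t)}$ at every $t$. Integrating this differential inequality gives the claim.
\end{proof}

\subsection{From open loop to closed loop}

The following theorem is the core of the paper. It is proved in Section \ref{sec:construction}.

\begin{theorem}\label{thm:main}
Let $X$ be separable, $M\ge1$, $C\ge0$ and $\omega\in\R$. Assume that for every $x_0\in X$ there is a strongly measurable $u\colon[0,\infty)\to U$ with
\begin{equation}\label{eq:hyp}
\norm{S_tx_0+L_tu}\le M\e^{\omega t}\norm{x_0}\quad\text{and}\quad\norm{u(t)}\le C\e^{\omega t}\norm{x_0}\qquad(t\ge0).
\end{equation}
Then for every $\epsilon>0$ there are a norm $V$ on $X$ and a homogeneous feedback $K$ such that for all $x\in X$
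\[
V(x)\le\norm x\le(M+\epsilon)V(x),\qquad\norm{K(x)}\le CV(x),\qquad\dot V(x;K(x))\le(\omega+\epsilon)V(x).
\]
In particular, by Lemma \ref{lem:basic}, the solutions of \eqref{eq:closed} satisfy
\[
\norm{x(t)}\le(M+\epsilon)\e^{(\omega+\epsilon)t}\norm{x_0}\quad\text{and}\quad\norm{K(x(t))}\le C\e^{(\omega+\epsilon)t}\norm{x_0}\qquad(t\ge0).
\]
\end{theorem}

It leads to the Banach space counterpart of the characterization in \cite{TWX20}. The equivalence of (c) and (d) below is due to \cite{EGST24}.

\begin{theorem}\label{thm:char}
Let $X$ be separable and $r\in(1,\infty]$. The following are equivalent.
\begin{enumerate}[(a)]
\item For every $x_0\in X$ there is $u\in L_r((0,\infty);U)$ with $x\in L_2((0,\infty);X)$.
\item The system \eqref{eq:sys} is open-loop stabilizable w.r.t.\ $L_r$.
\item The system \eqref{eq:sys} is cost-uniformly open-loop stabilizable w.r.t.\ $L_r$.
\item Inequality \eqref{eq:obs} holds for some $T>0$, $\alpha\in(0,1)$ and $C_{\mathrm{obs}}\ge0$.
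\item The system \eqref{eq:sys} is feedback stabilizable.
\end{enumerate}
In this case the infimum of the rates in (e) equals the infimum of $T^{-1}\ln\alpha$ over all pairs $(T,\alpha)$ occurring in (d).
\end{theorem}

\begin{proof}
The implications (e)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate.

(a)$\Rightarrow$(d). We use an argument of Datko type, cf.\ \cite{Dat70}. The triples $(x_0,u,x)\in X\times L_r\times L_2$ solving \eqref{eq:sys} form a Banach space, which projects onto $X$. By the open mapping theorem there is $c_1$ such that every $x_0$ has a control with $\norm u_{L_r}+\norm x_{L_2}\le c_1\norm{x_0}$. There is also $c_2$ such that $\norm{x(t)}\le c_2(\norm{x(s)}+\norm u_{L_r})$ whenever $0\le t-s\le1$. Taking $s=0$ if $t\le1$, and averaging over $s\in[t-1,t]$ otherwise, we get $\sup_t\norm{x(t)}\le c_3\norm{x_0}$.

Given $T>0$, there is $s\in[0,T]$ with $\norm{x(s)}\le c_1T^{-1/2}\norm{x_0}$. At time $s$ we switch to the control belonging to the initial value $x(s)$. The new control has norm at most $c_1(1+c_3)\norm{x_0}$, and the new state at time $T$ has norm at most $c_1c_3T^{-1/2}\norm{x_0}$. For large $T$, Proposition \ref{prop:dual} gives (d).

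(d)$\Rightarrow$(e). Let $T^{-1}\ln\alpha<\omega<0$ and $\beta:=\e^{\omega T}>\alpha$. If $\norm{x_0}=1$, Proposition \ref{prop:dual} gives $u$ with $\norm u_{L_r}\le C_{\mathrm{obs}}$ and $\norm{x(T)}\le(\alpha+\beta)/2$. If $r<\infty$, we replace $u$ by $0$ wherever $\norm{u(t)}>\Lambda$. This changes $u$ by at most $C_{\mathrm{obs}}^r\Lambda^{1-r}$ in $L_1$, which tends to $0$ as $\Lambda\to\infty$ because $r>1$. So in all cases there is $\Lambda$ such that every $x_0\in X$ has a control on $[0,T)$ with $\norm{u(t)}\le\Lambda\norm{x_0}$ and $\norm{x(T)}\le\beta\norm{x_0}$. Repeating this on each interval $[kT,(k+1)T)$ gives $\norm{x(kT)}\le\e^{\omega kT}\norm{x_0}$, and hence \eqref{eq:hyp} with suitable $M$ and $C$. By Theorem \ref{thm:main}, every rate in $(T^{-1}\ln\alpha,0)$ is attained.

Conversely, let a feedback give \eqref{eq:decay} with $\omega<0$. By Proposition \ref{prop:dual}, (d) holds for all large $T$ with $\alpha=M\e^{\omega T}$, and $T^{-1}\ln\alpha\to\omega$ as $T\to\infty$. This proves the last assertion.
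\end{proof}

\subsection{Two counterexamples}

The first example shows that the singularity of $K$ at the origin cannot be removed. Recall that every separable Banach space is a quotient of $\ell_1$.

\begin{proposition}
Let $X=c_0$, $U=\ell_1$, $A=0$, and let $B$ be surjective. Then \eqref{eq:sys} is feedback stabilizable. However, no map $K$ which is Lipschitz continuous on a neighbourhood of $0$ makes the origin locally exponentially stable for \eqref{eq:closed}.
\end{proposition}

\begin{proof}
Every state is steered to $0$ in time $1$ by a constant control, so Theorem \ref{thm:char}(a) holds.

Suppose that $K$ is Lipschitz continuous on $M\delta\BB$ and that \eqref{eq:decay} holds for $\norm{x_0}\le\delta$, where $\delta>0$ and $\omega<0$. Choose $T$ with $M\e^{\omega T}\le1/4$. By Gronwall's lemma, the map
\[
F\colon\delta\BB\to\ell_1,\qquad F(x_0):=-\int_0^TK(x(t))\dd t,
\]
has a finite Lipschitz constant $\Lambda$. Since $x_0-BF(x_0)=x(T)$ has norm at most $\delta/4$, we have $\norm{F(x)-F(y)}\ge\delta/(2\norm B)$ whenever $\norm{x-y}=\delta$.

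We now use the standard expander obstruction to embeddings into $\ell_1$ \cite{LLR95,HLW06}. There are $c>0$ and finite $3$-regular graphs with arbitrarily many vertices such that, for every map $f$ from the vertices to $\ell_1$, the mean of $\norm{f(v)-f(w)}$ over all pairs of vertices is at most $c$ times its maximum over the edges. Fix $k\in\N$ and map such a graph into $\delta\BB$ by
\[
\iota(v):=\bigl(\delta\max\{0,1-\operatorname{dist}(v,w)/k\}\bigr)_w ,
\]
with the remaining coordinates equal to zero. Adjacent vertices have images at distance at most $\delta/k$. Vertices at distance at least $k$ have images at distance $\delta$, and the proportion of such pairs tends to $1$ as the graph grows. With $f=F\circ\iota$ we obtain $\delta/(2\norm B)\le c\Lambda\delta/k$. This is false for large $k$.
\end{proof}

The second example shows that Theorem \ref{thm:char} fails for $r=1$.

\begin{proposition}
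Let $X=L_1(\R)$, $S_tf=f(\cdot-t)$, $E=\bigcup_{n\in\mathbb Z}(n,n+2^{-\abs n})$ and $U=L_1(E)$, and let $B$ be the extension by zero. Then \eqref{eq:sys} is cost-uniformly open-loop stabilizable w.r.t.\ $L_1$, but not feedback stabilizable.
\end{proposition}

\begin{proof}
For $\varphi\in L_\infty(\R)$ we have $\norm{S_t'\varphi}=\norm\varphi_\infty$ and $\norm{B'S_t'\varphi}=\norm\varphi_{L_\infty(E+t)}$. Countably many of the open sets $E+t$, $t\in[0,1]$, cover $\R$. Thus \eqref{eq:obs} holds with $r=1$, $T=C_{\mathrm{obs}}=1$ and $\alpha=0$. Concatenating the controls from Proposition \ref{prop:dual} with $\beta=1/2$ gives the first claim.

Now fix any $T>0$ and let $\varphi_n:=\mathbf 1_{(n,n+2^{-n})}$. For $t\in[0,T]$ the number $\norm{B'S_t'\varphi_n}$ is at most $1$, and it vanishes unless $t$ is within $2^{T+1-n}$ of an integer. Its integral over $[0,T]$ therefore tends to $0$ as $n\to\infty$. So Theorem \ref{thm:char}(d) fails for $r=\infty$, and hence so does (e).
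\end{proof}

\section{Construction of the feedback}\label{sec:construction}

This section contains the proof of Theorem \ref{thm:main}, whose hypotheses are assumed throughout. Put $\omega_1:=\omega+\epsilon/2$ and replace $S_t$, $x(t)$ and $u(t)$ by $\e^{-\omega_1t}S_t$, $\e^{-\omega_1t}x(t)$ and $\e^{-\omega_1t}u(t)$. This turns $\dot V(x;v)$ into $\dot V(x;v)-\omega_1V(x)$. We may therefore assume that \eqref{eq:hyp} holds with a negative exponent, and the Lyapunov inequality to be proved becomes
\begin{equation}\label{eq:goal}
\dot V(x;K(x))\le\tfrac\epsilon2V(x)\qquad(x\in X).
\end{equation}
Fix $M_S,\mu\ge1$ with $\norm{S_t}\le M_S\e^{(\mu-1)t}$ for $t\ge0$. Fix also a parameter $\eta\in(0,1)$, which will be chosen small at the very end.

\subsection{Almost invariant sets}

\begin{definition}
A set $Z\subset X$ is \emph{almost invariant} if for every $\delta>0$ we have $S_tZ\subset Z+\delta\BB$ for all sufficiently small $t\ge0$.
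\end{definition}

This property passes to scalar multiples, finite sums, finite unions and convex hulls. We need two families of almost invariant sets.

The first family comes from trajectories. Let $\cT$ be the set of all pairs $\xi=(x,u)$ in the Banach space $C_0([0,\infty);X\times U)$ of continuous functions vanishing at infinity such that
\[
x(t)=S_tx(0)+L_tu,\qquad\norm{x(t)}\le M,\qquad\norm{u(t)}\le C\qquad(t\ge0).
\]
It is closed, absolutely convex, and invariant under the shifts $\sigma_t\xi:=\xi(t+\cdot)$. Put $\pi\xi:=x(0)$ and $H:=\pi(\cT)$. Then
\begin{equation}\label{eq:H}
\BB\subset\overline H\subset M\BB .
\end{equation}
To see the first inclusion, let $x_0\in\BB$, and let $u$ and the solution $x$ be as in \eqref{eq:hyp}. The averages $t\mapsto h^{-1}\int_0^h(x,u)(t+s)\dd s$ belong to $\cT$, and their initial states tend to $x_0$ as $h\downarrow0$.

We call $\cT_*\subset\cT$ \emph{finitely generated} if it is the closed absolutely convex hull of all shifts of finitely many elements of $\cT$. Such a set is shift invariant. It is also compact, since each orbit $t\mapsto\sigma_t\xi$ is continuous and tends to $0$. Consequently its set of control values
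\[
\Gamma(\cT_*):=\{u(t):(x,u)\in\cT_*,\ t\ge0\}=\{u(0):(x,u)\in\cT_*\}
\]
is a compact, absolutely convex subset of $C\BB_U$. The identity
\begin{equation}\label{eq:shift}
S_t\pi\xi+L_tu=\pi\sigma_t\xi\qquad(\xi=(x,u)\in\cT)
\end{equation}
shows that $H$ and all sets $\pi(\cT_*)$ are almost invariant.

The second family consists of small neighbourhoods of $0$. Let
\[
Q:=\{x\in X:\norm{S_tx}\le\e^{\mu t}\text{ for all }t\ge0\},\qquad\text{so that}\qquad M_S^{-1}\BB\subset Q\subset\BB .
\]
Let $\cP$ be the set of continuous seminorms $p$ on $X$ such that $p(S_tx)\le\e^{\mu t}p(x)$ for all $x$ and $t$, and such that $\BB$ is totally bounded with respect to $p$. The set $\cP$ is closed under addition. For $p\in\cP$,
\[
R(p):=\eta Q\cap\{p\le1\}
\]
is an absolutely convex neighbourhood of $0$ with
\begin{equation}\label{eq:R}
\e^{-\mu t}S_tR(p)\subset R(p)\subset\eta\BB\qquad(t\ge0).
\end{equation}
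In particular $R(p)$ is almost invariant. Total boundedness gives the following covering property, for every $\kappa>0$ and every $p\in\cP$:
\begin{equation}\label{eq:cover}
\text{if }\operatorname{diam}Z\le\kappa\eta/M_S,\text{ then }Z\subset Z_0+\kappa R(p)\text{ for some finite }Z_0\subset Z .
\end{equation}
It is essential that the admissible diameter does not depend on $p$. Nevertheless, the sets $R(p)$ can be made thin enough to detect closures, as the next lemma shows. Its separation step is familiar from the theory of the sun dual, cf.\ \cite[Chapter 2]{vN92}.

\begin{lemma}\label{lem:sep}
Let $Z\subset X$ be nonempty, bounded, convex and almost invariant. Then there is a sequence $(q_j)$ in $\cP$ with $\bigcap_j\overline{Z+\{q_j\le1\}}=\overline Z$.
\end{lemma}

\begin{proof}
Let $z\notin\overline Z$. Choose $x'\in X'$ of norm one and $\delta>0$ with $x'(z-y)\ge3\delta$ for all $y\in Z$. Choose $\tau>0$ such that $\norm{S_tz-z}\le\delta$ and $S_tZ\subset Z+\delta\BB$ for $t\le\tau$. The functional
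\[
\psi(x):=\frac1\tau\int_0^\tau x'(S_tx)\dd t
\]
satisfies $\psi(z-y)\ge\delta$ for all $y\in Z$, and $\norm{S_h'\psi-\psi}=O(h)$ as $h\downarrow0$. Hence $t\mapsto\e^{-\mu t}S_t'\psi$ is norm continuous. It tends to $0$ at infinity, so its range is relatively compact in $X'$. Approximating this range by finite sets, we see that $\BB$ is totally bounded for the seminorm
\[
q(x):=\frac2\delta\sup_{t\ge0}\e^{-\mu t}\abs{\psi(S_tx)} .
\]
Thus $q\in\cP$. Since $q(z-y)\ge2$ for all $y\in Z$, we have $z\notin\overline{Z+\{q\le1\}}$.

So the complements of the sets $\overline{Z+\{q\le1\}}$, $q\in\cP$, form an open cover of $X\setminus\overline Z$. As $X$ is separable, there is a countable subcover.
\end{proof}

\subsection{Compactness of the controls near the boundary}

We enlarge $H$ by sets $G_1,G_2,\dots$, each of which needs only a compact set of control values. They are chosen so that points which rely substantially on $H$, or on $G_n$ with arbitrarily large $n$, end up in the interior of the convex hull.

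Put $\kappa:=\eta/3$, and cover $X$ by open balls $O_1,O_2,\dots$ of diameter at most $\kappa\eta/M_S$. We start with
\[
\Omega_0:=G_0:=H,\qquad\cT_0:=\{0\},\qquad p_1:=0 .
\]
Let $n\ge1$. Suppose we have defined a bounded, absolutely convex, almost invariant set $\Omega_{n-1}\supset H$, a finitely generated set $\cT_{n-1}$, and $p_n\in\cP$. Put
\[
R_n:=R(p_n),\qquad D_n:=\eta H+(1-\eta)\Omega_{n-1}+\kappa R_n .
\]
By \eqref{eq:cover} there is a finite set $Z_n\subset D_n$ with $D_n\cap O_i\subset Z_n+\kappa R_n$ for all $i\le n$. Only finitely many points of $H$ are needed to write the elements of $Z_n$ as members of $D_n$. Hence there is a finitely generated $\cT_n\supset\cT_{n-1}$ with
\[
Z_n\subset\eta\,\pi(\cT_n)+(1-\eta)\Omega_{n-1}+\kappa R_n .
\]
Define
\[
G_n:=\pi(\cT_n)+R_n,\qquad\Omega_n:=\conv(\Omega_{n-1}\cup G_n).
\]
The sets $\Omega_n$ and $D_n$ are bounded, absolutely convex and almost invariant. Let $(q_{n,j})_j$ be the sequence given by Lemma \ref{lem:sep} for $D_n$, and put $p_{n+1}:=p_n+\sum_{k,j\le n}q_{k,j}$. This completes the recursion. Let
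\[
\Omega:=\bigcup_{n\ge0}\Omega_n=\conv\bigcup_{k\ge0}G_k,\qquad\text{so that}\qquad H\subset\Omega\subset(M+\eta)\BB .
\]

We record two properties. First, the sets $R_N$ decrease, and $R_N\subset\{q_{n,j}\le1\}$ for $N>\max\{n,j\}$. Therefore
\begin{equation}\label{eq:P1}
\bigcap_{N>n}\overline{D_n+R_N}=\overline{D_n}\qquad(n\ge1).
\end{equation}
Second, since $3\kappa=\eta$, we have for $i\le n$
\[
(D_n\cap O_i)+\kappa R_n\subset Z_n+2\kappa R_n\subset\eta G_n+(1-\eta)\Omega_{n-1}\subset\Omega .
\]
As $O_i$ is open and $R_n$ is a neighbourhood of $0$, the set $\overline{D_n}\cap O_i$ lies in the open set $(D_n\cap O_i)+\kappa\inter R_n$. Hence
\begin{equation}\label{eq:P2}
\overline{D_n}\cap O_i\subset\inter\Omega\qquad(i\le n).
\end{equation}

Since the $G_k$ are convex, each $w\in\Omega$ can be written as $w=\sum_{k\ge0}\lambda_kw_k$, where $w_k\in G_k$, $\lambda_k\ge0$, $\sum_k\lambda_k=1$, and only finitely many $\lambda_k$ are nonzero. We call this a \emph{representation} of $w$.

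\begin{proposition}\label{prop:tight}
Let $x\in X\setminus\inter\Omega$. Then there are $N\in\N$ and an open neighbourhood $\cO$ of $x$ such that every $w\in\Omega\cap\cO$ has a representation with $\lambda_1+\dots+\lambda_N\ge1-\eta$.
\end{proposition}

\begin{proof}
Suppose not. Then there are points $w^m\in\Omega$ with $w^m\to x$ and representations $w^m=\sum_k\lambda_k^mw_k^m$ such that
\begin{equation}\label{eq:escape}
\lambda_1^m+\dots+\lambda_m^m<1-\eta\qquad(m\in\N).
\end{equation}
This property is inherited by subsequences. So we may assume that $\lambda_k:=\lim_m\lambda_k^m$ exists for every $k$. Then $\sum_k\lambda_k\le1$. Choose $i$ with $x\in O_i$, and then $n\ge i$ with $\sum_{k\ge n}\lambda_k<\kappa$.

Fix $N>n$. For $k\ge n$ write $w_k^m=y_k^m+\rho_k^m$ with $y_k^m\in\pi(\cT_k)\subset H$ and $\rho_k^m\in R_k$. Then
\[
w^m=\Bigl(\sum_{0\le k<n}\lambda_k^mw_k^m+\sum_{k\ge n}\lambda_k^my_k^m\Bigr)+\sum_{n\le k<N}\lambda_k^m\rho_k^m+\sum_{k\ge N}\lambda_k^m\rho_k^m .
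\]
The bracket is a convex combination of points of $\Omega_{n-1}$. Those with index $k=0$ or $k\ge n$ lie in $H$, and for $m\ge n$ their total weight exceeds $\eta$ by \eqref{eq:escape}. So the bracket lies in $\eta H+(1-\eta)\Omega_{n-1}$. For large $m$ we have $\sum_{n\le k<N}\lambda_k^m\le\kappa$, so the next sum lies in $\kappa R_n$. The last sum lies in $R_N$.

Thus $w^m\in D_n+R_N$ for large $m$, and $x\in\overline{D_n+R_N}$. Since $N>n$ was arbitrary, \eqref{eq:P1} gives $x\in\overline{D_n}$. Now \eqref{eq:P2} gives $x\in\inter\Omega$, a contradiction.
\end{proof}

We translate this into a statement about the dynamics. The constant $c_*:=\mu+M_SC\norm B+2$ does not depend on $\eta$.

\begin{lemma}\label{lem:viable}
Let $Z\subset X\setminus\inter\Omega$ be nonempty and compact. Then there are an open set $\cO\supset Z$, a nonempty compact set $\Gamma\subset C\BB_U$ and $h_0>0$ such that for all $w\in\overline\Omega\cap\cO$ and $h\in(0,h_0]$ there is $v\in\Gamma$ with
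\[
S_hw+hBv\in\Omega+c_*\eta h\,\BB .
\]
\end{lemma}

\begin{proof}
By compactness, the conclusion of Proposition \ref{prop:tight} holds with a single $N$ on an open set $\cO\supset Z$. Let $\Gamma:=\Gamma(\cT_N)$.

First let $w\in\Omega\cap\cO$. Write $w=\sum_k\lambda_k(\pi\xi_k+\rho_k)$ with $\lambda_1+\dots+\lambda_N\ge1-\eta$, where $\xi_0\in\cT$ and $\rho_0=0$, and where $\xi_k\in\cT_k$ and $\rho_k\in R_k$ for $k\ge1$. Let $u_k$ be the control component of $\xi_k$, and put $u:=\sum_k\lambda_ku_k$. By \eqref{eq:shift} and \eqref{eq:R},
\begin{align*}
S_hw+L_hu&=\sum_k\lambda_k\bigl(\pi\sigma_h\xi_k+\e^{-\mu h}S_h\rho_k\bigr)+(\e^{\mu h}-1)\sum_k\lambda_k\e^{-\mu h}S_h\rho_k\\
&\in\Omega+(\e^{\mu h}-1)\eta\BB .
\end{align*}
The function $\tilde u:=\sum_{k=1}^N\lambda_ku_k$ takes values in $\Gamma$, and $\norm{u(t)-\tilde u(t)}\le\eta C$ for all $t$. Its mean $v:=h^{-1}\int_0^h\tilde u(t)\dd t$ lies in $\Gamma$, and
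\[
\norm{L_hu-hBv}\le h\eta M_S\e^{\mu h}C\norm B+h\sup_{0\le s\le h}\ \sup_{y\in B\Gamma}\norm{S_sy-y}.
\]
The supremum tends to $0$ as $h\downarrow0$, because $B\Gamma$ is compact. Hence there is $h_0>0$, independent of $w$, such that $S_hw+hBv\in\Omega+(c_*-1)\eta h\,\BB$ for $h\le h_0$.

For $w\in\overline\Omega\cap\cO$ and $h\le h_0$, apply this to a point $\tilde w\in\Omega\cap\cO$ with $\norm{S_h(w-\tilde w)}\le\eta h$.
\end{proof}

\subsection{The Lyapunov norm and the feedback}

In Lemma \ref{lem:viable} the value $v$ still depends on $w$ and $h$. To remove this dependence we round off the corners of $\overline\Omega$ by adding a small ellipsoid. This is a classical renorming device, cf.\ \cite[Chapter II]{DGZ93}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) \emph{The norm.} Choose vectors $e_k$ in the domain of $A$ whose linear span is dense in $X$ and which satisfy $\sum_k(\norm{e_k}+\norm{Ae_k})\le\eta$. The operator $J\colon\ell_2\to X$, $Ja:=\sum_ka_ke_k$, is compact and has dense range. The image $\cE$ of the closed unit ball of $\ell_2$ under $J$ is a compact subset of $\eta\BB$, and
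\begin{equation}\label{eq:ell}
\norm{S_he-e}\le2M_S\eta h\qquad(e\in\cE,\ \e^{\mu h}\le2).
\end{equation}
The set $W:=\overline\Omega+\cE$ is closed and absolutely convex, and $\BB\subset W\subset(M+2\eta)\BB$ by \eqref{eq:H}. So $W$ is the closed unit ball of a norm $V$ with
\[
V(x)\le\norm x\le(M+2\eta)V(x)\qquad(x\in X).
\]
Let $\Sigma:=\{x\in X:V(x)=1\}$.

We claim that for each $x\ne0$ there is exactly one $\varphi_x\in X'$ with $\varphi_x\le V$ and $\varphi_x(x)=V(x)$. Existence follows from the Hahn--Banach theorem. For uniqueness let $x\in\Sigma$, and write $x=w+Ja$ with $w\in\overline\Omega$ and $\norm a\le1$. Any such functional $\varphi$ attains its maximum over $W$ at $x$, and hence its maximum over $\cE$ at $Ja$. Since $J'$ is injective, $J'\varphi$ is nonzero, so it is a positive multiple of $a$. Using injectivity again, any two such functionals are proportional. Both equal $1$ at $x$, so they coincide.

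If $y\to x\neq0$, every weak$^*$ cluster point of $\varphi_y$ has the two properties defining $\varphi_x$. Since $\norm{\varphi_y}\le1$, it follows that $\varphi_y\to\varphi_x$ in the weak$^*$ topology, and therefore uniformly on compact subsets of $X$.

(ii) \emph{One control value near each point.} Let $x\in\Sigma$. The compact set $x-\cE$ does not meet $\inter\Omega$, since otherwise $x$ would be an interior point of $W$. Let $\cO$, $\Gamma$ and $h_0$ be given by Lemma \ref{lem:viable} for this set. Choose $v_x\in\Gamma$ which minimizes $v\mapsto\varphi_x(Bv)$ over $\Gamma$. By (i) and the compactness of $\cE$ and $B\Gamma$, there is an open neighbourhood $\cN_x\subset X\setminus\{0\}$ of $x$ such that
\begin{equation}\label{eq:nbhd}
y-\cE\subset\cO\quad\text{and}\quad\varphi_y(Bv_x-Bv)\le\eta\qquad(y\in\cN_x,\ v\in\Gamma).
\end{equation}

Let $y\in\cN_x\cap\Sigma$, and write $y=w+e$ with $w\in\overline\Omega$ and $e\in\cE$. Then $w\in\cO$. For small $h>0$, Lemma \ref{lem:viable} and \eqref{eq:ell} give $v(h)\in\Gamma$ with
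\[
V\bigl(S_hy+hBv(h)\bigr)\le1+(c_*+2M_S)\eta h .
\]
For small $h$ the point $z:=S_hy+hBv_x$ lies in $\cN_x$. Hence \eqref{eq:nbhd} yields
\begin{equation}\label{eq:local}
V(S_hy+hBv_x)=\varphi_z\bigl(S_hy+hBv(h)\bigr)+h\varphi_z\bigl(Bv_x-Bv(h)\bigr)\le1+c^*\eta h ,
\end{equation}
where $c^*:=c_*+2M_S+1$. How small $h$ has to be may depend on $x$ and $y$.

(iii) \emph{Gluing.} The metric space $\Sigma$ has a locally finite, locally Lipschitz continuous partition of unity $(\theta_j)$ such that each set $\{\theta_j>0\}$ lies in some $\cN_{x_j}$. Define
\[
K(0):=0,\qquad K(x):=V(x)\sum_j\theta_j\Bigl(\frac x{V(x)}\Bigr)v_{x_j}\qquad(x\ne0).
\]
This is a homogeneous feedback with $\norm{K(x)}\le CV(x)$. For $y\in\Sigma$ only finitely many $\theta_j(y)$ are nonzero. So \eqref{eq:local} and the convexity of $V$ give, for small $h$,
\[
V(S_hy+hBK(y))\le\sum_j\theta_j(y)V(S_hy+hBv_{x_j})\le1+c^*\eta h .
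\]
By homogeneity, $\dot V(x;K(x))\le c^*\eta V(x)$ for all $x\in X$. Since $c^*$ does not depend on $\eta$, we can choose $\eta$ with $c^*\eta\le\epsilon/2$ and $2\eta\le\epsilon$. This proves \eqref{eq:goal} and the theorem.
\end{proof}

\begin{remark}
Near every nonzero state, $K$ takes its values in a finite-dimensional subspace of $U$. The proof is an existence proof and gives no bound on the local Lipschitz constants of $K$. Separability of $X$ was used for Lemma \ref{lem:sep}, for the cover $(O_i)$ and for the ellipsoid. Nothing was required of the Banach space $U$.
\end{remark}

\section{Application: Semilinear Equations and Thick Control Sets}\label{sec:appl}

We begin with a closed-loop version of \cite[Corollary 3.4]{EGST24}. There the dissipation rate has to exceed the growth rate of the semigroup. Integrating over a time interval of fixed length removes this restriction.

\begin{corollary}\label{cor:LR}
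Let $X$ be separable, $P\in\cL(X)$ and $C_1,C_2,\omega_P>0$. Assume that
\[
\norm{P'x'}\le C_1\norm{B'P'x'}\quad(x'\in X')\qquad\text{and}\qquad\norm{S_t(\id-P)}\le C_2\e^{-\omega_Pt}\quad(t\ge0).
\]
Then \eqref{eq:sys} is feedback stabilizable with every rate in $(-\omega_P,0)$.
\end{corollary}

\begin{proof}
As in \cite[Proposition 3.1]{EGST24}, splitting $S_t'x'$ into $P'S_t'x'$ and $(\id-P')S_t'x'$ gives
\[
\norm{S_t'x'}\le C_1\norm{B'S_t'x'}+(C_1\norm B+1)C_2\e^{-\omega_Pt}\norm{x'}.
\]
For $T\ge1$ and $t\in[T-1,T]$ we have $\norm{S_T'x'}\le\sup_{s\le1}\norm{S_s}\,\norm{S_t'x'}$. Integration over this interval gives \eqref{eq:obs} with $r'=1$ and $\alpha=c\,\e^{-\omega_PT}$, where $c$ does not depend on $T$. Let $T\to\infty$ and apply Theorem \ref{thm:char}.
\end{proof}

Although the closed loop need not be differentiable at the origin, the Lyapunov norm still allows stabilization by linearization.

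\begin{corollary}\label{cor:semi}
Let $X$ be separable and let \eqref{eq:sys} be feedback stabilizable. Then there are a homogeneous feedback $K$, $M\ge1$ and $\omega<0$ with the following property. If $f\colon X\to X$ is locally Lipschitz continuous and $\norm{f(x)}=o(\norm x)$ as $x\to0$, then for all sufficiently small $x_0$ the equation
\[
\dot x=-Ax+f(x)+BK(x),\qquad x(0)=x_0,
\]
has a unique global solution, and this solution satisfies \eqref{eq:decay}.
\end{corollary}

\begin{proof}
Feedback stabilizability implies \eqref{eq:hyp} with a negative exponent. So Theorem \ref{thm:main} gives $V$, $K$, $M$ and $\omega<0$ with $V\le\norm\cdot\le MV$ and $\dot V(x;K(x))\le2\omega V(x)$. Choose $\delta>0$ with $\norm{f(x)}\le\abs\omega M^{-1}\norm x$ on $\delta\BB$, and compose $f$ with the radial retraction onto $\delta\BB$. The new map $\tilde f$ is locally Lipschitz continuous, and $\norm{\tilde f(x)}\le\abs\omega V(x)$ on $X$. By Lemma \ref{lem:basic}(a) the modified equation has a unique global solution. Lemma \ref{lem:basic}(b) with $d=\tilde f(x(\cdot))$ and Gronwall's lemma give $V(x(t))\le\e^{\omega t}V(x_0)$. If $\norm{x_0}<\delta/M$, the solution stays in the interior of $\delta\BB$, where $\tilde f=f$.
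\end{proof}

Now let $E\subset\R^d$ be \emph{thick}. This means that $E$ is measurable and that, for some side length, its intersections with all axis-parallel cubes of that side length have measure bounded away from zero. For $p\in[1,\infty)$ let $X=L_p(\R^d)$ and $U=L_p(E)$, and let $B$ be the extension by zero.

Fix a smooth radial function $\chi\colon\R^d\to[0,1]$ with $\chi(\zeta)=1$ for $\abs\zeta\le1/2$ and $\chi(\zeta)=0$ for $\abs\zeta\ge1$. Let $P_\lambda$ be the Fourier multiplier with symbol $\chi(\cdot/\lambda)$. By the Logvinenko--Sereda theorem \cite{Kov01}, for each $\lambda>0$ there is $C_1$ such that $\norm\varphi_{L_{p'}(\R^d)}\le C_1\norm\varphi_{L_{p'}(E)}$ for all $\varphi\in L_{p'}(\R^d)$ with Fourier support in $[-\lambda,\lambda]^d$. Hence every $P_\lambda$ satisfies the first assumption of Corollary \ref{cor:LR}.

\begin{corollary}\label{cor:thick}
Let $E$ be thick and $p\in[1,\infty)$.
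\begin{enumerate}[(a)]
\item Let $a$ be a polynomial of degree $m\geq 1$ with $\operatorname{Re}a(\zeta)\ge c\abs\zeta^m$ for some $c>0$. Let $s\in(0,1]$, and let $b$ be a polynomial of degree less than $sm$. If $A$ is the Fourier multiplier with symbol $a^s+b$ on complex $L_p(\R^d)$, then \eqref{eq:sys} is feedback stabilizable with every rate $\omega<0$.
\item Let $\beta>0$, $k\in L_1(\R^d)$ and $Ax=\beta x-k*x$. Then \eqref{eq:sys} is feedback stabilizable with every rate in $(-\beta,0)$.
\item Let $p>1$, $\beta>0$, and let $k\in L_1(\R^d)\cap L_p(\R^d)$ be real-valued. Let $g\colon\R\to\R$ be Lipschitz continuous and differentiable at $0$, with $g(0)=0$. Then some homogeneous feedback makes the origin of real $L_p(\R^d)$ locally exponentially stable for the neural field equation
\[
\dot x=-\beta x+k*g(x)+Bu .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By \cite[Proposition 4.3]{EGST24}, for all large $\lambda$ we have
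\[
\norm{S_t(\id-P_\lambda)}\le C_2\exp(-2^{-sm-4}c^s\lambda^{sm}t)\qquad(t\ge0).
\]
Apply Corollary \ref{cor:LR} and let $\lambda\to\infty$.

(b) Put $k_\lambda:=k-P_{\lambda/2}k$, so that $\norm{k_\lambda}_1\to0$ as $\lambda\to\infty$. Since $P_{\lambda/2}(\id-P_\lambda)=0$, the convolutions with $k$ and with $k_\lambda$ agree on the range of $\id-P_\lambda$, which they leave invariant. Hence
\[
\norm{S_t(\id-P_\lambda)}\le\norm{\id-P_\lambda}\,\e^{-(\beta-\norm{k_\lambda}_1)t},
\]
and Corollary \ref{cor:LR} applies.

(c) By (b), the linear system with kernel $g'(0)k$ is feedback stabilizable. The remainder $f(x):=k*(g(x)-g'(0)x)$ is Lipschitz continuous on $L_p(\R^d)$. For each $\delta>0$ there is $c_\delta$ with $\abs{g(y)-g'(0)y}\le\delta\abs y+c_\delta\abs y^p$ for all $y\in\R$. Young's inequality gives
\[
\norm{f(x)}_p\le\delta\norm k_1\norm x_p+c_\delta\norm k_p\norm x_p^p .
\]
As $p>1$, this shows $\norm{f(x)}_p=o(\norm x_p)$, and Corollary \ref{cor:semi} applies.
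\end{proof}

\begin{remark}
Part (a) closes the loop for the systems in \cite[Section 4]{EGST24}. For neural fields, \cite{BR26} obtains open-loop stabilizability of the linearized system for $p\in(1,\infty)$ and a feedback for $p=2$, in both cases under a smallness condition on the coupling. In (b) and (c), the smallness condition disappears because of the elementary improvement in Corollary \ref{cor:LR}, while the feedback for $p\ne2$ comes from Theorem \ref{thm:main}. We do not claim that a nonlinear feedback is necessary in these particular examples.
\end{remark}

\begin{thebibliography}{LWXY20}

\bibitem[AEO20]{AEO20}
K.~Ammari, S.~El~Alaoui, and M.~Ouzahra.
Feedback stabilization of linear and bilinear unbounded systems in Banach space.
arXiv:2006.00106, 2020.

\bibitem[Art83]{Art83}
Z.~Artstein.
Stabilization with relaxed controls.
\emph{Nonlinear Anal.}, 7(11):1163--1173, 1983.

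\bibitem[BG52]{BG52}
R.~G. Bartle and L.~M. Graves.
Mappings between function spaces.
\emph{Trans. Amer. Math. Soc.}, 72:400--413, 1952.

\bibitem[Bla99]{Bla99}
F.~Blanchini.
Set invariance in control.
\emph{Automatica}, 35(11):1747--1767, 1999.

\bibitem[BR26]{BR26}
C.~Bombach and M.~Ragni.
Stabilizability of neural fields from thick subsets.
arXiv:2607.26883, 2026.

\bibitem[Dat70]{Dat70}
R.~Datko.
Extending a theorem of A.~M. Liapunov to Hilbert space.
\emph{J. Math. Anal. Appl.}, 32:610--616, 1970.

\bibitem[DGZ93]{DGZ93}
R.~Deville, G.~Godefroy, and V.~Zizler.
\emph{Smoothness and renormings in Banach spaces}.
Longman, Harlow, 1993.

\bibitem[EGST24]{EGST24}
M.~Egidi, D.~Gallaun, C.~Seifert, and M.~Tautenhahn.
Sufficient criteria for stabilization properties in Banach spaces.
\emph{Integral Equations Operator Theory}, 96(2):13, 2024. arXiv:2108.09028.

\bibitem[HLW06]{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson.
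Expander graphs and their applications.
\emph{Bull. Amer. Math. Soc.}, 43(4):439--561, 2006.

\bibitem[Kov01]{Kov01}
O.~Kovrijkine.
Some results related to the Logvinenko--Sereda theorem.
\emph{Proc. Amer. Math. Soc.}, 129(10):3037--3047, 2001.

\bibitem[LLR95]{LLR95}
N.~Linial, E.~London, and Y.~Rabinovich.
The geometry of graphs and some of its algorithmic applications.
\emph{Combinatorica}, 15(2):215--245, 1995.

\bibitem[LWXY20]{LWXY20}
H.~Liu, G.~Wang, Y.~Xu, and H.~Yu.
Characterizations of complete stabilizability.
arXiv:2012.07253, 2020.

\bibitem[MWY22]{MWY22}
Y.~Ma, G.~Wang, and H.~Yu.
Feedback law to stabilize linear infinite-dimensional systems.
arXiv:2201.06803, 2022.

\bibitem[Rab21]{Rab21}
R.~Rabah.
On exact controllability and complete stabilizability for linear systems.
\emph{Visnyk V.~N. Karazin Kharkiv Nat. Univ. Ser. Math. Appl. Math. Mech.}, 94:4--23, 2021.

\bibitem[Tri75]{Tri75}
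R.~Triggiani.
On the stabilizability problem in Banach space.
\emph{J. Math. Anal. Appl.}, 52(3):383--403, 1975.

\bibitem[TWX20]{TWX20}
E.~Tr\'elat, G.~Wang, and Y.~Xu.
Characterization by observability inequalities of controllability and stabilization properties.
\emph{Pure Appl. Anal.}, 2(1):93--122, 2020.

\bibitem[vN92]{vN92}
J.~van Neerven.
\emph{The adjoint of a semigroup of linear operators}.
Lecture Notes in Mathematics 1529. Springer, Berlin, 1992.

\bibitem[Zab08]{Zab08}
J.~Zabczyk.
\emph{Mathematical control theory: An introduction}.
Birkh\"auser, Boston, 2008.

\end{thebibliography}

\end{document}
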